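# How Much of the Fit Survives a Rank Decrease in Low-Rank Tensor Completion?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The tensor completion method TCTF [1] lowers the multi-rank of its factors by principal component analysis (PCA). For a fully observed tensor with $R$ components, deleting one costs at most a fraction $1/R$ of the energy. We ask what it costs when entries are missing and the remaining components are refitted optimally. It can cost almost everything. For every multi-rank of total $R\ge3$, we construct an $n\times n\times n_3$ instance that this multi-rank fits exactly, while every smaller one explains only a polynomially small fraction of the observed energy. Rank two in a single Fourier slice is the only nontrivial case that escapes polynomial decay, and there the worst fraction is $\Theta(1/\log n)$. One missing component can be fatal even if all other Fourier slices are allowed rank $\sqrt n$. Finally, the explained energy as a function of the tubal rank can approximate any nondecreasing sequence, so monotonicity is the only general law of a scree plot with missing data.**

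***Index Terms*—Tensor Completion, Multi-rank, Rank Estimation, Weighted Low-rank Approximation.**

## I. Introduction

Factorization methods for tensor completion must choose the sizes of their factors. Given a tensor $\mathcal M$ observed on a set $\Omega$, the method TCTF of Zhou *et al.* [1] minimizes

$$\tfrac12\|P_\Omega(\mathcal X*\mathcal Y-\mathcal M)\|_F^2,\tag{1}$$

where $*$ is the t-product [2] and the $k$-th Fourier slices of the factors have inner dimension $s_k$. Like earlier methods [4], [5], it begins with a large multi-rank $\boldsymbol s=(s_k)$ and decreases it. When a gap test fires, it pools eigenvalues from all slices and keeps 95% of their sum.

With complete data, this kind of truncation rests on the Eckart–Young theorem. The components are orthogonal, so the weakest of $R$ components carries at most a fraction $1/R$ of the energy. With missing data, orthogonality is lost. Optimal fits of different ranks need not be nested [6], and computing them is NP-hard [7].

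One might still expect that, if $R$ components fit the observations exactly, the best $R-1$ components explain a fixed share of them. The new components can be chosen freely and may take any values outside $\Omega$. Related guarantees depend on restricted strong convexity [8], on unweighted norms [9], or on the structure of the mask [10]. We are not aware of earlier work on the unconditional question, even for matrices.

In this paper, we answer it for every multi-rank. Our main contributions are:

1. We classify the worst case. For every total rank $R\ge3$, the surviving share is polynomially small in $n$. For rank two in one Fourier slice it is $\Theta(1/\log n)$, and for rank one in each of two slices it is $\Theta(1/n)$.
2. We show that a deficit of one in a single Fourier slice can destroy the fit, despite a large surplus in every other slice.
3. We determine the closure of the set of possible curves of explained energy against tubal rank.

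The obstructions concern the global infimum of (1) over complex factors of unrestricted size. They therefore apply to every algorithm and every truncation rule.

## II. Notations and Preliminaries

### A. Notations

The frontal slices of a tensor $\mathcal Z$ are $Z^{(t)}$, $t\in\mathbb Z_{n_3}$. Its Fourier slices are $\bar Z^{(k)}=\sum_t\omega^{kt}Z^{(t)}$, where $\omega=e^{-2\pi i/n_3}$. Vectors of ranks are compared entrywise, and $|\boldsymbol s|=\sum_ks_k$.

For nonnegative entrywise weights $W$, we write $\langle\cdot,\cdot\rangle_W$ and $\|\cdot\|_W$ for the weighted inner product and seminorm. An observed set $\Omega$ is identified with its $0/1$ weights. Matrices are the case $n_3=1$. The letters $c,C$ denote positive constants that may change between lines.

### B. Basic Knowledge

**Definition 1 (Multi-rank and tubal rank [3]).** *The multi-rank of $\mathcal Z$ is $\operatorname{rank_m}(\mathcal Z)=(\operatorname{rank}\bar Z^{(k)})_k$. Its largest entry is the tubal rank.*

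We call $\boldsymbol r$ *admissible* if $r_k=r_{-k}$ for all $k$. Every real tensor has an admissible multi-rank.

**Definition 2 (Explained fraction).** *If $\|\mathcal M\|_W>0$, let*

$$\Phi_W(\boldsymbol s)=1-\inf_{\operatorname{rank_m}(\mathcal Z)\le\boldsymbol s}\frac{\|\mathcal M-\mathcal Z\|_W^2}{\|\mathcal M\|_W^2},$$

*where $\mathcal Z$ ranges over complex tensors.*

The infimum of (1) equals $\frac12(1-\Phi_\Omega(\boldsymbol s))\|P_\Omega\mathcal M\|_F^2$. Optimizing over scalar multiples of $\mathcal Z$ gives

$$\Phi_W(\boldsymbol s)=\sup\left\{\frac{|\langle\mathcal M,\mathcal Z\rangle_W|^2}{\|\mathcal M\|_W^2}:\ \operatorname{rank_m}(\mathcal Z)\le\boldsymbol s,\ \|\mathcal Z\|_W\le1\right\}.\tag{2}$$

We will use the following form of Warren's theorem.

**Lemma 1 ([13], [14]).** *A list of $Q$ real polynomials of degree at most four in $V$ variables has at most $(CQ)^V$ sign patterns in $\{-,0,+\}^Q$, where $C$ is absolute.*

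## III. Rank Decreasing with Missing Entries

We first state the results, then reduce them to four lemmas, and finally compare them with prior work. The lemmas are proved in the supplementary material below.

### A. Formulation and Main Results

For an admissible $\boldsymbol r$, define

$$\Gamma_{\boldsymbol r}(n)=\inf_{\mathcal M,\Omega}\ \max_{\boldsymbol s\le\boldsymbol r,\ \boldsymbol s\ne\boldsymbol r}\Phi_\Omega(\boldsymbol s).$$

The infimum is over real $n\times n\times n_3$ tensors of multi-rank $\boldsymbol r$ and sets $\Omega$ with $P_\Omega\mathcal M\neq0$. Thus $\Gamma_{\boldsymbol r}(n)$ is the share of an exact fit that an ideal rank decrease is guaranteed to keep. With complete data this share is at least $1-1/|\boldsymbol r|$.

**Theorem 1.** *Fix $n_3$ and an admissible $\boldsymbol r$ with $R=|\boldsymbol r|\ge2$. For large $n$, the following properties hold, with constants depending only on $n_3$ and $R$.*

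1. *If $R=2$ and $\boldsymbol r$ has one nonzero entry, then $\Gamma_{\boldsymbol r}(n)=\Theta(1/\log n)$.*
2. *If $R=2$ and $\boldsymbol r$ has two nonzero entries, then $\Gamma_{\boldsymbol r}(n)=\Theta(1/n)$.*
3. *If $R\ge3$, then $c/n\le\Gamma_{\boldsymbol r}(n)\le Cn^{-1/(1000R^3)}$.*

In the next result the exponent does not depend on $n_3$, and the fit may raise the other ranks.

**Theorem 2.** *Fix $n_3\ge1$ and $r\ge3$. For large $n$, there are a real $n\times n\times n_3$ tensor of multi-rank $(r,\dots,r)$ and a set $\Omega$ such that*

$$\Phi_\Omega(\boldsymbol s)\le Cn^{-1/(1000r^3)}\quad\text{whenever }\min_ks_k<r\text{ and }\max_ks_k\le\sqrt n.$$

**Theorem 3.** *Let $n_3,K\ge1$, $\varepsilon>0$, and $0=\varphi_0\le\varphi_1\le\dots\le\varphi_K\le1$. There are a real tensor with $n_3$ frontal slices and a set $\Omega$ such that*

$$|\Phi_\Omega(\boldsymbol s)-\varphi_{\min_ks_k}|\le\varepsilon\quad\text{for all }\boldsymbol s\in\{0,\dots,K\}^{n_3}.$$

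*In particular, tubal rank $j$ explains a fraction within $\varepsilon$ of $\varphi_j$.*

### B. Weighted Matrices

The main construction is the following.

**Lemma 2.** *Let $R\ge3$, and let $\varepsilon>0$ be sufficiently small in terms of $R$. There are a real matrix of rank $R$ and weights $W_{ij}\in[p,1]$ with $\Phi_W(R-1)\le\varepsilon$. Both dimensions, as well as $1/p$, are at most $\varepsilon^{-40R^3}$.*

The matrix consists of inner products $x\cdot y$ in $\mathbb R^R$. Almost all its weighted energy lies on nearly orthogonal pairs, while much larger weights force any useful fit to nearly vanish on orthogonal pairs. A smoothing estimate lets us pass between these two kinds of pairs repeatedly, until a fit of rank $R-1$ runs out of dimensions. The estimate needs three dimensions, and rank two does behave differently.

**Lemma 3.** *The following properties hold with absolute constants.*

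1. *For every real $n\times n$ matrix $M$ of rank two and all weights with $\|M\|_W>0$, we have $\Phi_W(1)\ge c/\log(2n)$. A real fit achieves this bound.*
2. *For every $L\ge1$, there are a real rank-two matrix of order $2^{L+3}$ and weights in $[8^{-L}/2,1]$ with $\Phi_W(1)\le C/L$.*

### C. From Weighted Matrices to Observed Tensors

**Lemma 4.** *Let $M$ be a real matrix of rank $R\ge1$.*

1. *For every admissible $\boldsymbol r$ with $|\boldsymbol r|=R$, some real tensor of multi-rank $\boldsymbol r$ has frontal slice $M^{(0)}=M$.*
2. *Suppose $\Phi_W(R-1)\le\varepsilon$, where $0<\varepsilon\le1$. Form the tensor with frontal slices $M,0,\dots,0$, which has multi-rank $(R,\dots,R)$. Give slice $0$ the weights $\varepsilon W/n_3$ and all other slices the weights $W$. Then every $\boldsymbol s$ with $\min_ks_k<R$ explains a fraction at most $9\varepsilon$.*

**Lemma 5.** *Let $\mathcal M\ne0$ be real, with its first two dimensions at most $n_0$ and weights in $[p,1]$. Replace every horizontal slice and every lateral slice by $N$ copies. Let $K\ge1$, and suppose that*

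$$\zeta:=\frac{Cn_3n_0^{3/2}}p\sqrt{\frac{K\log(2n_0n_3N)}N}<1,$$

*where $C$ is a sufficiently large absolute constant. Observe the new entries independently, each with probability equal to its weight. With probability at least $1/2$, the observed data are nonzero and*

$$\Phi_\Omega(\boldsymbol s)\le\Phi_W(\boldsymbol s)+2\zeta\quad\text{for all }\boldsymbol s\in\{0,\dots,K\}^{n_3}.$$

Copying slices preserves the multi-rank. Padding with unobserved zero horizontal and lateral slices preserves both the multi-rank and $\Phi_\Omega$.

### D. Proofs of the Theorems

We will apply Lemma 5 with $n_0\le n^{1/25}$, $p\ge n^{-1/20}$, $N=\lfloor n/n_0\rfloor$ and $K=\lfloor\sqrt n\rfloor$, and then pad to size $n$. For fixed $n_3$ and large $n$, these choices give

$$\zeta\le n^{0.06+0.05-0.23+o(1)}\le n^{-1/10}.\tag{3}$$

*Proof of Theorem 1.* We begin with the lower bounds. Let $\chi_k(t)=\omega^{-kt}$. A tube $\phi$ observed on a nonempty set $T\subseteq\mathbb Z_{n_3}$ lies in the span of the restrictions $\chi_k|_T$ with $r_k>0$. There are finitely many sets $T$, so

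$$\sum_{k:r_k>0}\frac{|\langle\phi,\chi_k\rangle_T|^2}{|T|}\ge c\|\phi\|_T^2$$

with $c$ depending only on $n_3$. Choose a horizontal slice carrying at least $1/n$ of the observed energy. For a fixed $k$, fit each of its tubes by the best multiple of $\chi_k$, and use zero elsewhere. This fit has total rank at most one, and for some $k$ with $r_k>0$ it explains at least $c/(n_3n)$. This proves the lower bounds in parts 2 and 3.

In part 1 the active character is real. Hence $M^{(t)}=\chi_k(t)M$ for a real matrix $M$ of rank two. Apply Lemma 3(1), taking $W_{ij}$ to be the number of observations in tube $(i,j)$.

For the upper bound in part 3, use Lemma 2 with $\varepsilon=n^{-1/(1000R^3)}$. For part 1, use Lemma 3(2) with $L=\lfloor(\log_2n)/100\rfloor$. Lemma 5 and (3) turn either example into a partially observed $n\times n$ matrix satisfying the required bound. Embed it by Lemma 4(1), and observe nothing outside slice $0$. Every competing fit satisfies

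$$\operatorname{rank}Z^{(0)}=\operatorname{rank}\Big(\sum_k\bar Z^{(k)}\Big)\le|\boldsymbol s|<R,$$

so the bound is retained.

In part 2, the active frequencies are either conjugate or equal to $0$ and $n_3/2$. In both cases a multiple $\phi$ of the difference of the two characters is real and nonzero, with $\phi(0)=0$. Let every tube equal $\phi$, and choose $t_0$ with $\phi(t_0)\ne0$. Observe all of slice $0$ and the diagonal of slice $t_0$. A competing fit has the form $Z^{(t)}=\chi_k(t)fg^{\mathsf T}$, so

$$|\langle\mathcal M,\mathcal Z\rangle_\Omega|\le|\phi(t_0)|\,\|f\|\|g\|,\qquad\|\mathcal Z\|_\Omega\ge\|f\|\|g\|,\qquad\|\mathcal M\|_\Omega^2=n\phi(t_0)^2.$$

By (2), it explains at most $1/n$. ∎

*Proof of Theorem 2.* Apply Lemma 2 with $R=r$ and $\varepsilon=n^{-1/(1000r^3)}$, followed by Lemma 4(2). The smallest weight is at least $\varepsilon n^{-1/25}/n_3\ge n^{-1/20}$. Lemma 5 and (3) give the bound $9\varepsilon+2n^{-1/10}$. ∎

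*Proof of Theorem 3.* For each $j=1,\dots,K+1$, there are positively weighted matrices of rank $j$ with $\Phi_W(j-1)$ arbitrarily small. For $j=1$ take the matrix $(1)$, and otherwise use Lemma 3(2) or Lemma 2. Lemmas 4(2) and 5 then give an observed tensor whose explained fraction $\Phi_j$ satisfies, on $\{0,\dots,K\}^{n_3}$,

$$\Phi_j(\boldsymbol s)=1\ \text{ if }\min_ks_k\ge j,\qquad\Phi_j(\boldsymbol s)\le\varepsilon\ \text{ otherwise}.$$

Put $\varphi_{K+1}=1$ and scale this tensor to have observed energy $\varphi_j-\varphi_{j-1}$. Place the tensors in diagonal blocks, leaving all other blocks unobserved. Fits of multi-rank at most $\boldsymbol s$ to the separate blocks combine into one such fit by stacking their factors. Conversely, a global fit restricts to each block. Thus $\Phi_\Omega=\sum_j(\varphi_j-\varphi_{j-1})\Phi_j$, which proves the claim. ∎

### E. Differences from Prior Work

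1. The convergence theorem of [1] concerns stationary points of the factorization model. Recent work studies the effect of the multi-rank on local geometry in tensor sensing [17], and rank selection in a statistical model of informative missingness [18]. Our results compare optimal values at different multi-ranks, for arbitrary masks.
2. The results of [6], [7] show that weighted optima are hard to describe or find. They leave open how small the optimal explained fraction can be. Theorem 3 shows that guarantees of diminishing returns, such as those underlying [8], cannot hold without additional assumptions.
3. The closest obstruction we know is due to Hatami *et al.* [11], who construct sign matrices of sign-rank three with polynomially small discrepancy. Discrepancy controls fits with bounded factors and does not distinguish consecutive ranks. Lemma 2 allows unbounded factors and separates rank $R-1$ from rank $R$ for every $R\ge3$.

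Several tools are borrowed. Lemma 6 below is a Radon transform version of the square-root estimate for spherical averages used by Lafforgue [12]. Lemma 5 uses the counting argument of Srebro *et al.* [15]. Grouping scales by the number of points, as in Lemma 3(1), is in the spirit of measured descent [16].

## IV. Examples

### A. The 95% Cut

The tensor in Theorem 2 has $rn_3$ singular components. If $rn_3\ge20$, the weakest carries at most 5% of its full energy. A cut that keeps 95% of the squared singular values may therefore delete it. After this deletion, no refitting explains more than $o(1)$ of the observed energy. The cause is not a shortage of samples: before padding, every entry is observed with probability at least $n^{-1/20}$.

Strong nonuniformity is essential to the weighted examples. If all weights lie in $[p,1]$, deleting the weakest of $R$ components leaves squared error at most $\|\mathcal M\|_F^2/R\le\|\mathcal M\|_W^2/(pR)$. Our results thus do not conflict with the uniformly sampled experiments of [1].

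### B. Sketching Inner Products

For $R\ge2$, there are no jointly random maps $u,v:\mathbb R^R\to\mathbb C^{R-1}$, linear or otherwise, and no $c>0$ such that

$$\mathbb E\,|\langle u(x),v(y)\rangle-x\cdot y|^2\le(1-c)(x\cdot y)^2\quad\text{for all }x,y.$$

Summing this inequality against the weights of Lemma 2 or Lemma 3(2) would give $\Phi_W(R-1)\ge c$, a contradiction. In worst-case relative error, losing one dimension is therefore as bad as always answering zero.

## V. Conclusion

With missing entries, a single component can be responsible for almost the whole fit, even after optimal refitting. We have determined which multi-ranks suffer a polynomial loss, found the sharp orders at total rank two, and characterized the possible tubal scree plots up to closure. For $R\ge3$ our upper and lower exponents do not match, and the optimal exponent remains open.

## Supplementary Material

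### A. Proof of Lemma 2

Constants in this subsection depend only on $R$. Let $\mathbb S$ and $\mathbb B$ be the unit sphere and unit ball of $\mathbb R^R$, with uniform probability measures $\sigma$ and $\lambda$.

For $x\in\mathbb S$, let $\mu_t^x$ be Lebesgue measure on $\{y\in\mathbb B:x\cdot y=t\}$, divided by the volume of the unit $(R-1)$-ball. Put $d\mu_t(x,y)=d\mu_t^x(y)\,d\sigma(x)$. Both measures have mass $(1-t^2)^{(R-1)/2}$.

Set $k=R-3$. Draw $x\sim\sigma$ and then, independently given $x$, draw $z_1,\dots,z_k\sim\mu_0^x$. Write $z=(z_1,\dots,z_k)$.

**Lemma 6.** *For $0<\eta<1$ and Borel functions $f,g$ of modulus at most one,*

$$\left|\mathbb E\left[f(x,z)\int g(y,z)\,d(\mu_\eta^x-\mu_0^x)(y)\right]\right|\le C\sqrt\eta.$$

*Proof.* Almost surely, $F=\{z_1,\dots,z_k\}^\perp$ has dimension three. By orthogonal invariance, conditionally on $z$ the point $x$ is uniform on the unit sphere of $F$. Fix $z$.

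For $h$ on $F$, let $\mathcal Rh(x,t)$ be its integral over the plane $x\cdot y=t$. Suppose first that $h$ is smooth with compact support. The Fourier transform of $\mathcal Rh(x,\cdot)$ is $\xi\mapsto\hat h(\xi x)$. Plancherel's theorem and polar coordinates give

$$\mathbb E_x\int|\partial_t\mathcal Rh(x,t)|^2dt=\frac1{2\pi}\mathbb E_x\int\xi^2|\hat h(\xi x)|^2d\xi=2\pi\|h\|_2^2.$$

By Cauchy–Schwarz,

$$\mathbb E_x|\mathcal Rh(x,\eta)-\mathcal Rh(x,0)|\le\sqrt{2\pi\eta}\,\|h\|_2.\tag{4}$$

For each fixed $t$ we have $\mathbb E_x|\mathcal Rh(x,t)|\le\int|h(y)|/(2\|y\|)\,dy$. Hence mollification extends (4) to bounded Borel functions of compact support.

Apply (4) to $h_w(y)=g(y+w,z)\mathbf 1_{\mathbb B}(y+w)$, and integrate over $w$ in the unit ball of $F^\perp$. ∎

**Lemma 7.** *Let $0<\eta\le1/2$, $\tau=\eta^4$ and $\delta=\tau^{R+2}$. Let $u:\mathbb S\to\mathbb C^{R-1}$ and $v:\mathbb B\to\mathbb C^{R-1}$ be Borel maps of norm at most one. If $Z(x,y)=\langle u(x),v(y)\rangle$ satisfies $\int|Z|^2d\mu_0\le\delta^2$, then*

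$$\mu_\eta\{|Z|\ge\tau\}\le C\eta^{1/(2R-4)}.$$

*Proof.* Let $V_j=\operatorname{span}(v(z_1),\dots,v(z_j))$, with orthogonal projection $\Pi_j$. Put $\beta=(\tau/3)^k\tau^4$, and define the events

$$G_j=\{\operatorname{dist}(v(z_i),V_{i-1})\ge\tau/2\text{ for all }i\le j\},\qquad H=\{|Z(x,z_i)|\le\beta\text{ for all }i\le k\}.$$

Markov's inequality gives $\Pr(H^c)\le k\delta^2/\beta^2\le C\tau^2$.

Write $b_i=\|\Pi_iu(x)\|$. On $G_j\cap H$, Gram–Schmidt gives $b_i\le b_{i-1}+(2/\tau)(\beta+b_{i-1})$ for $i\le j$. Thus $b_i+\beta\le(3/\tau)(b_{i-1}+\beta)$, and

$$\|\Pi_ju(x)\|\le\tau^4\quad\text{on }G_j\cap H.\tag{5}$$

*Removing $k$ dimensions.* Define

$$a(x)=\mu_\eta^x\{y:|Z(x,y)|\ge\tau\},\qquad q_j=\mathbb E[\mathbf 1_{G_j}a(x)^{k+1-j}].$$

By Jensen's inequality, $q_0\ge\mu_\eta\{|Z|\ge\tau\}^{R-2}$.

For $j<k$, let $g(y,z)$ be the indicator of $\operatorname{dist}(v(y),V_j)\ge\tau/2$. On $G_j\cap H$, (5) gives $|Z(x,y)|\le\tau^4+\operatorname{dist}(v(y),V_j)$, so $a(x)\le\int g\,d\mu_\eta^x$. Apply Lemma 6 with $f=\mathbf 1_{G_j}a^{k-j}$. Since $z_{j+1}$ has law $\mu_0^x$ given $x,z_1,\dots,z_j$, we obtain

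$$q_j\le\mathbb E\left[f\int g\,d\mu_0^x\right]+C\sqrt\eta+\Pr(H^c)\le q_{j+1}+C\sqrt\eta.\tag{6}$$

*The last two dimensions.* On $G_k$, the space $V_k^\perp$ has dimension two. Let $u',v'$ be the projections of $u(x),v(y)$ onto it. Define

$$f=\mathbf 1[G_k\cap H,\ \|u'\|\ge\tau/2],\qquad g=\mathbf 1[G_k,\ \|v'\|\ge\tau/2],$$

$$\vartheta=\frac{|\langle u',v'\rangle|}{\|u'\|\|v'\|},\qquad\Psi=fg\,(1-e^{-\vartheta^2/\tau^2}),$$

with $\Psi=0$ when $fg=0$. On $G_k\cap H$ we have $|Z-\langle u',v'\rangle|\le\tau^4$. If also $|Z|\ge\tau$, then $f=g=1$ and $\vartheta\ge\tau/2$, so $\Psi\ge1/5$. Therefore

$$q_k\le5\,\mathbb E\int\Psi\,d\mu_\eta^x+C\tau^2.\tag{7}$$

On the other hand, $\Psi\le16(|Z|+\tau^4)^2/\tau^6$ everywhere, so

$$\mathbb E\int\Psi\,d\mu_0^x\le32(\delta^2+\tau^8)/\tau^6\le C\tau^2.\tag{8}$$

Let $P$ be the projection onto the line through $u'$. Let $P'$ be the projection onto the line in $V_k^\perp$ orthogonal to $v'$. Because $V_k^\perp$ is two-dimensional, $\|P-P'\|_F^2=2\vartheta^2$. For a standard Gaussian vector $\Xi$ in the real space of Hermitian matrices, it follows that

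$$e^{-\vartheta^2/\tau^2}=\mathbb E_\Xi\left[e^{i\langle\Xi,P\rangle/\tau}\,e^{-i\langle\Xi,P'\rangle/\tau}\right].$$

Here $f,P$ depend only on $(x,z)$, and $g,P'$ depend only on $(y,z)$. Lemma 6 thus applies to both terms of $\Psi$, and the integrals in (7) and (8) differ in expectation by at most $C\sqrt\eta$. Hence $q_k\le C\sqrt\eta$, and (6) gives $q_0\le C\sqrt\eta$. ∎

*Construction of the matrix.* Put $\eta=\varepsilon^{2R}$, take $\tau,\delta$ as in Lemma 7, and let $\rho=\eta\delta=\eta^{4R+9}$. On $\mathbb S\times\mathbb B$ define

$$w=\eta^{-2}\mu_\eta+\delta^{-2}\mu_0+\eta\,(\sigma\times\lambda).$$

Choose maximal $\rho$-separated sets $\{x_i\}\subset\mathbb S$ and $\{y_j\}\subset\mathbb B$, with Voronoi partitions $\{S_i\}$ and $\{B_j\}$. Set

$$M_{ij}=x_i\cdot y_j,\qquad W_{ij}=w(S_i\times B_j).$$

Both nets span $\mathbb R^R$, so $M$ has rank $R$. Its dimensions are at most $C\rho^{-R}$. Also $c\eta\rho^{2R-1}\le W_{ij}\le3\delta^{-2}$, so the ratio of any two weights is at most $C\rho^{-2R-1}$. Rescaling the weights does not change $\Phi_W$. Since $2R(4R+9)(2R+1)<40R^3$, the size and weight bounds follow.

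Regard matrices as step functions on $\mathbb S\times\mathbb B$, and put $m(x,y)=x\cdot y$. Since $|M-m|\le2\rho$, we have $\|M-m\|_w\le4\eta$. Moreover, $\|m\|_w^2\ge(1-\eta^2)^{(R-1)/2}$. Hence $\|M\|_w\ge1/2$ for small $\eta$.

Let $Z$ have rank at most $R-1$, with $\|Z\|_w\le1$. Then

$$\int|Z|^2d\mu_\eta\le\eta^2,\qquad\int|Z|^2d\mu_0\le\delta^2,\qquad\int|Z|^2d(\sigma\times\lambda)\le\eta^{-1}.$$

Since $m$ vanishes $\mu_0$-almost everywhere, Cauchy–Schwarz gives

$$|\langle M,Z\rangle_w|\le4\eta+\sqrt\eta+\eta^{-1}\int|Z|\,d\mu_\eta\le6\sqrt\eta+\mu_\eta\{|Z|\ge\eta^2\}^{1/2}.\tag{9}$$

The singular value decomposition in $L^2(\sigma\times\lambda)$ writes $Z=\langle u(x),v(y)\rangle$ in $\mathbb C^{R-1}$, with $\int\|u\|^2d\sigma\le R$ and $\int\|v\|^2d\lambda\le\eta^{-1}$. Consequently,

$$\sigma\{\|u\|>\eta^{-1/2}\}\le R\eta,\qquad\lambda\{\|v\|>\eta^{-3/2}\}\le\eta^2.$$

The first marginal of $\mu_\eta$ is at most $\sigma$. Its second marginal is at most $C\lambda/\eta$, because the density of $x\cdot y$ at $\eta$ is at most $C/\|y\|$ and vanishes for $\|y\|<\eta$. The two exceptional sets therefore affect $\mu_\eta$-measure at most $C\eta$.

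Set $u$ and $v$ to zero on these sets, and apply Lemma 7 to $\eta^{1/2}u$ and $\eta^{3/2}v$. This yields

$$\mu_\eta\{|Z|\ge\eta^2\}\le C\eta^{1/(2R-4)}.$$

By (2) and (9), $\Phi_W(R-1)\le C\varepsilon^{R/(R-2)}\le\varepsilon$. ∎

### B. Proof of Lemma 3(1)

Write $M_{ij}=\det(u_i,v_j)$ with $u_i,v_j\in\mathbb R^2$, and discard zero rows and columns. After a rotation, $M_{ij}=\alpha_i\beta_j(y_j-x_i)$ with $\alpha_i,\beta_j\ne0$. These factors can be absorbed into the weights and the fit. It thus suffices to treat $M(x,y)=y-x$ on a set $P\subset\mathbb R$ of at most $2n$ points.

We construct $O(\log(2n))$ random real matrices $Z_\nu$ of rank at most one such that, for all $x,y\in P$,

$$\sum_\nu\mathbb E Z_\nu(x,y)\,(y-x)\ge c_1(y-x)^2,\qquad\sum_\nu\mathbb E Z_\nu(x,y)^2\le C_1(y-x)^2.\tag{10}$$

For $\theta=c_1/C_1$, these inequalities give

$$\sum_\nu\mathbb E\big[\|M\|_W^2-\|M-\theta Z_\nu\|_W^2\big]\ge(c_1^2/C_1)\|M\|_W^2,$$

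so one realization of one $\theta Z_\nu$ proves the lemma.

*Centers.* Give the $i$-th smallest point of $P$ the level $t$ for which $2^t$ exactly divides $i$. Between two points of equal level lies one of higher level. Every interval meeting $P$ therefore contains a unique point of highest level.

For $o\in P$, let $N_o$ be the open interval bounded by the nearest points of higher level on each side, with infinite endpoints allowed. The intervals belonging to one level are disjoint. For $x\in N_o$, put $h_o(x)=\operatorname{dist}(x,\{o\}\cup\partial N_o)$.

Given $x\ne y$, write $d=|x-y|\in[2^j,2^{j+1})$ and $\ell=2^{j-5}$. Let $I$ be the smallest closed interval with endpoints in $\ell\mathbb Z$ that contains the closed $\ell$-neighborhoods of $x$ and $y$. Let $o=o(x,y)$ be its point of highest level. Then $I\subset N_o$.

Call $(x,y)$ *good* if $|x-o|\ge|y-o|$. At least one ordering of each pair is good. A good pair satisfies

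$$d/64\le h_o(x)\le2d.\tag{11}$$

If its points lie strictly on the same side of $o$, it also satisfies $|y-o|\le2\ell\le|x-o|/16$.

Let $O(x)=\{o(x,y):(x,y)\text{ is good}\}$. If $h_o(x)$ is confined to a dyadic range, (11) leaves boundedly many choices of $j$, and then of $I$. Summing over dyadic ranges gives an absolute $C_0$ such that, for every $D>0$,

$$\sum_{o\in O(x),\ h_o(x)\le D}h_o(x)\le C_0D.\tag{12}$$

*Random factors.* Fix a large absolute integer $K$. For each center $o$ and each side of it, mark every integer independently with probability $1/K$. For $x\ne o$, put $\iota(x)=\lfloor\log_2|x-o|\rfloor$.

Set $f_o(x)=\operatorname{sign}(o-x)h_o(x)$ if $o\in O(x)$ and $\iota(x)$ is marked on the side of $x$. Otherwise set $f_o(x)=0$.

Set $g_o(y)=1$ if $y=o$, or if $y\in N_o\setminus\{o\}$ and none of $\iota(y)-K,\dots,\iota(y)+1$ is marked on the side of $y$. Otherwise set $g_o(y)=0$.

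If $f_o(x)g_o(y)\ne0$, then $d=|x-y|>0$ and one of three cases occurs.

- The point $y$ equals $o$ or lies on the opposite side from $x$. The product has the sign of $y-x$, and $h_o(x)\le d$.
- The points lie on the same side and $\iota(x)\ge\iota(y)+2$. The product has the sign of $y-x$, and $h_o(x)\le2d$.
- The points lie on the same side and $\iota(x)\le\iota(y)-K-1$. Then $h_o(x)\le2^{1-K}d$.

With independent uniform signs $\epsilon_o$, define for each level $t$

$$Z_t(x,y)=\Big(\sum_{o\text{ of level }t}\epsilon_of_o(x)\Big)\Big(\sum_{o\text{ of level }t}\epsilon_og_o(y)\Big).$$

Each sum has at most one nonzero term. If $x\in N_o$ and $y\notin N_o$, then $h_o(x)\le d$. Thus every nonzero value $|Z_t(x,y)|=h_o(x)$ is at most $2d$, and (12) gives $\sum_tZ_t(x,y)^2\le4C_0d^2$.

Averaging over the signs gives $\sum_t\mathbb EZ_t(x,y)=\sum_o\mathbb E f_o(x)g_o(y)$. By (12), the terms of the wrong sign have total size at most $2^{1-K}C_0d$.

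For a good pair and $o=o(x,y)$, the mark required by $f_o(x)$ is distinct from all marks forbidden by $g_o(y)$. The product is therefore nonzero, with the correct sign, with probability at least $K^{-1}(1-1/K)^{K+2}\ge1/(16K)$. By (11), it contributes at least $d/(1024K)$.

Take as the family $Z_\nu$ all the matrices $Z_t(x,y)$ and $-Z_t(y,x)$. Then (10) holds with $C_1=8C_0$ and $c_1=1/(1024K)-2^{2-K}C_0$, which is positive for large $K$. ∎

### C. Proof of Lemma 3(2)

Let $n_0=2^{L+3}$. For $x,y\in\mathbb Z_{n_0}$, represent $h=y-x$ in $(-n_0/2,n_0/2]$ and put

$$M(x,y)=\frac{n_0}{2\pi}\sin\frac{2\pi h}{n_0}.$$

This matrix has rank two. For $0\le k<L$, let $H_k=\{h:2^k\le|h|<2^{k+1}\}$. On $H_k$ we have $2^{k-1}\le|M|\le2^{k+1}$, and we use the weight $W=4^{-k}/|M|$. Elsewhere use $W=8^{-L}$. Halving these weights puts them in the required range.

Normalize all weighted sums by $1/n_0$. Each $H_k$ contributes at least one to $\|M\|_W^2$, so $\|M\|_W^2\ge L$. The remaining entries contribute at most $512$.

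Let $Z=f(x)g(y)$ with $\|Z\|_W\le1$. By (2) and Cauchy–Schwarz on the remaining entries, it suffices to bound

$$\sum_k4^{-k}\,\mathbb E_x\sum_{h\in H_k}\operatorname{sign}(h)f(x)g(x+h)\tag{13}$$

by an absolute constant.

Write $f=\sum_{a\in\mathbb Z}2^af_a$, where the $f_a$ have disjoint supports and modulus in $[1,2)$ on their supports. Write $g=\sum_b2^bg_b$ likewise. Where $a+b\ge k$, we have $4^{-k}|fg|\le8^{-k}|fg|^2\le2W|fg|^2$. These terms contribute at most two to (13).

For the other terms, consider the Fourier multipliers

$$m_k(\xi)=2^{-k}\sum_{h\in H_k}\operatorname{sign}(h)e^{ih\xi},\qquad|\xi|\le\pi,$$

with $m_k=0$ outside $0\le k<L$. Bounding each sine, or summing the geometric series, gives

$$|m_k(\xi)|\le\min\{4\cdot2^k|\xi|,\ 2\pi/(2^k|\xi|)\}.$$

Hence $\sum_k|m_k(\xi)|\le C$. For $j\ge1$, the terms of (13) with $k=a+b+j$ contribute at most

$$2^{-j}\sum_\xi\sum_{a,b}|m_{a+b+j}(\xi)|\,|\hat f_a(-\xi)|\,|\hat g_b(\xi)|,$$

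where the Fourier coefficients are normalized by $1/n_0$. For fixed $j$ and $\xi$, the matrix $(|m_{a+b+j}(\xi)|)_{a,b}$ has row and column sums at most $C$, and so has operator norm at most $C$. Cauchy–Schwarz and Parseval's identity bound the last display by

$$C2^{-j}\Big(\sum_a\mathbb E|f_a|^2\Big)^{1/2}\Big(\sum_b\mathbb E|g_b|^2\Big)^{1/2}\le4C2^{-j}.$$

Summing over $j$ finishes the proof. ∎

### D. Proof of Lemma 4

(1) Write $M$ as a sum of $R$ real rank-one matrices. Assign $r_k$ of them to each frequency with $k=-k$, and let $\bar M^{(k)}$ be $n_3$ times their sum. Assign $2r_k$ of them to each conjugate pair of frequencies, and combine them in twos using

$$ab^{\mathsf T}+a'b'^{\mathsf T}=\operatorname{Re}\big[(a+ia')(b-ib')^{\mathsf T}\big].$$

Let $\bar M^{(k)}$ be $n_3/2$ times the sum of the resulting complex matrices, and let $\bar M^{(-k)}$ be its conjugate. The inverse transform is real and has $M^{(0)}=M$. The slice ranks are at most $r_k$ and sum to at least $\operatorname{rank}M=R$, so they equal $r_k$.

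(2) Put $\kappa=\varepsilon/n_3$. Let $\mathcal Z$ have weighted norm at most one, with $\operatorname{rank}\bar Z^{(k)}<R$ for some $k$. Then $\|Z^{(0)}\|_W\le\kappa^{-1/2}$, and

$$\|\bar Z^{(k)}-Z^{(0)}\|_W\le\sum_{t\ne0}\|Z^{(t)}\|_W\le\sqrt{n_3}.$$

Applying (2) to $\bar Z^{(k)}$ gives

$$\frac{\kappa|\langle M,Z^{(0)}\rangle_W|}{\sqrt\kappa\,\|M\|_W}\le\sqrt\kappa\left[\sqrt\varepsilon\,(\kappa^{-1/2}+\sqrt{n_3})+\sqrt{n_3}\right]\le3\sqrt\varepsilon.$$

The square of the left side is the ratio in (2) for the tensor. ∎

### E. Proof of Lemma 5

Let $\mathcal M'$ be the enlarged tensor. It has at most $Q=n_3n_0^2N^2$ entries. For $\mathcal Z$ of tubal rank at most $K$ and $\theta\in\mathbb R$, consider

$$S(\mathcal Z,\theta)=\{e:|\mathcal M'_e-\mathcal Z_e|^2>\theta\}.$$

Membership is determined by quartic polynomials in $\theta$ and the real and imaginary parts of the Fourier factors. There are at most $V=4Kn_3n_0N+1$ variables, so Lemma 1 allows at most $(CQ)^V$ such sets. By Hoeffding's inequality and a union bound, with probability at least $1/2$ all of them satisfy

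$$\Big||\Omega\cap S|-\sum_{e\in S}W_e\Big|\le C\sqrt{QV\log(2Q)}\le pN^2\zeta.$$

Put $E=\|\mathcal M\|_W^2$ and $B=E/p$. Integrating over $\theta\in[0,B]$ shows that, for every such $\mathcal Z$,

$$\Big|\sum_e(\mathbf 1_{e\in\Omega}-W_e)\min\{|\mathcal M'_e-\mathcal Z_e|^2,B\}\Big|\le N^2E\zeta.\tag{14}$$

Now suppose $\operatorname{rank_m}(\mathcal Z)\le\boldsymbol s$. Choose one copy of each horizontal and lateral slice independently and uniformly. The restriction of $\mathcal Z$ still has multi-rank at most $\boldsymbol s$. If none of its errors is truncated, its weighted truncated loss is at least $(1-\Phi_W(\boldsymbol s))E$. If one is truncated, that loss is at least $pB=E$.

The full weighted truncated loss is $N^2$ times the expectation of this restricted loss. Therefore (14) gives

$$\|\mathcal M'-\mathcal Z\|_\Omega^2\ge N^2E\,(1-\Phi_W(\boldsymbol s)-\zeta).$$

Every entry satisfies $|\mathcal M'_e|^2\le B$, so (14) with $\mathcal Z=0$ gives

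$$0<(1-\zeta)N^2E\le\|\mathcal M'\|_\Omega^2\le(1+\zeta)N^2E.$$

Dividing yields $\Phi_\Omega(\boldsymbol s)\le\Phi_W(\boldsymbol s)+2\zeta$. ∎
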